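\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tO}{\widetilde{O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{On the price of nuisance parameters in universal inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The split likelihood ratio test is valid for every null hypothesis whose likelihood can be maximized, but its power decreases with the dimension $k$ of that hypothesis. We study how much of this loss is unavoidable as $k$ and the sample size $n$ grow. We consider all tests that hold their level for every null hypothesis and access the hypothesis only through $e^{o(k)}$ likelihood maximizations, on real, reweighted or simulated data. In the normal location model with $k$ nuisance means, maximizations on randomly split data give trivial power until the noncentrality parameter reaches $k$. This threshold is sharp when $O(k)$ means are tested. For adaptively chosen maximizations and one tested mean, we compute the exact limit of the best local power that can be guaranteed for all nuisance values. It is the power of the $z$-test if $k/\sqrt n\to0$, and it is the significance level if $k/\sqrt n\to\infty$. In between, it is the power of a robust test that guards against the selective deletion of $k/2$ observations. Two maximizations suffice to attain the limit. We also give impossibility results for hypotheses that contain a well-conditioned exponential family, and for log-concavity in dimension at least four.
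\end{abstract}

\tableofcontents

\section{Introduction}

Universal inference, introduced by Wasserman, Ramdas and Balakrishnan \cite{wrb}, turns a routine for maximizing the likelihood over a null hypothesis into a test of that hypothesis. The resulting \emph{split likelihood ratio test} (SLRT) is valid in finite samples, and its user needs to know nothing about the dimension, the curvature or the singularities of the hypothesis. The original paper leaves open how close to optimal such a method can be.

Strieder and Drton \cite{sd} and Tse and Davison \cite{td} identified a loss of power that has no counterpart in Wilks' theorem. For a $k$-dimensional hypothesis in a regular $d$-dimensional model, the classical test is affected only by the codimension $d-k$. The SLRT also pays for each of the $k$ nuisance parameters. Several remedies for its conservativeness have been proposed. One may tune the splitting ratio \cite{sd}, average over many splits \cite{drbw}, or merge the individual likelihood ratios with Gaffke's statistic \cite{pr}. One may also lower the critical value \cite{td} or studentize and correct the bias \cite{takatsu}, but these two modifications give up the universal guarantee; see the discussion in \cite{dss}. These works analyze particular statistics. To our knowledge, it has remained open whether the dependence on $k$ is a defect of those statistics or a consequence of universality itself.

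The present paper answers this question. We call a test \emph{universal} if it learns about the null hypothesis only by calling a likelihood maximization routine and holds its level whatever hypothesis is behind the routine (Section~\ref{sec:background}). Such a test need not split the data or use Markov's inequality. It may even be tailored to the problem in which its power is measured. Our main results concern the normal location model with a linear hypothesis, which is the limit experiment in \cite{sd}, and allow $e^{o(k)}$ calls as $k\to\infty$ (Section~\ref{sec:theory}).

We first treat tests that maximize the likelihood on subsamples chosen independently of the data. They have trivial power until the noncentrality parameter reaches $k$, and the threshold is attained if $d=O(k)$. For $d-k=o(k)$, the optimally tuned SLRT needs $4k$. No choice of splits, estimators, statistic or critical value can therefore gain more than a factor of four.

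We then allow arbitrary adaptive calls. Let one mean be tested, and let $k/\sqrt n\to\kappa\in[0,\infty]$. Theorem~\ref{thm:envelope}, our main result, shows that the best power against the alternative $h/\sqrt n$ that a universal test can guarantee for all nuisance values converges to
\begin{equation}\label{eq:intro}
\Phi\Big(h\sqrt{\mathrm{Var}[(N-a)_+]}-z_\alpha\Big),
\qquad\text{where } h\,\E[(a-N)_+]=\kappa/2
\end{equation}
and $N$ is standard normal. Universality is thus asymptotically free if $\kappa=0$ and destroys all local power if $\kappa=\infty$. The condition $k^2/n\to0$ is familiar from normal approximations to maximum likelihood estimators \cite{portnoy}. Here it appears in a model in which Wilks' theorem is exact and the nuisance coordinates are independent of the tested one. The reason is that a universal test is forced to be robust against the selective deletion of $k/2$ observations.

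Section~\ref{sec:general} extends the impossibility result, without sharp constants, to hypotheses that contain a large exponential family and to the hypothesis of log-concavity. The scope of the results and the remaining questions are discussed in Section~\ref{sec:conclusion}.

\paragraph*{Notation.} We write $\Id$ for the identity matrix and $\varphi$ for the standard normal density, in the dimension given by the context. The variable $N$ is standard normal with distribution function $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. The Kullback--Leibler divergence is $\KL$, and $H^2(f,r)=\int(\sqrt f-\sqrt r)^2$. The symbols $\tO$ and $\tO_P$ are Landau symbols that suppress powers of $\log n$. Limits are taken as $n\to\infty$, with the level $\alpha\in(0,1)$ fixed.

\section{Background on universal tests}\label{sec:background}

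Fix a sample space with a dominating measure. A \emph{density} is a measurable function with values in $[0,\infty)$ and integral one, and a \emph{null hypothesis} is a nonempty set $\cP_0$ of densities. We observe an i.i.d.\ sample $X_1,\dots,X_n$ from a density $f$ and test whether $f\in\cP_0$.

The SLRT divides the sample into parts $D_0$ and $D_1$ with fractions $m_0$ and $m_1=1-m_0$, and it computes a density $q$ from $D_1$. It rejects if
\begin{equation}\label{eq:slrt}
\Lambda_n=2\Big(\sum_{i\in D_0}\log q(X_i)-\sup_{f\in\cP_0}\sum_{i\in D_0}\log f(X_i)\Big)>-2\log\alpha .
\end{equation}
The hypothesis enters \eqref{eq:slrt} only through a maximized likelihood, and the test has level $\alpha$ for every $\cP_0$ \cite{wrb}. We take these two properties as a definition.

A \emph{query} $\nu$ is a finite list of points $x_j$ of the sample space with positive weights $w_j$ that sum to one. We put
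\[
\ell_\nu(f)=\sum_j w_j\log f(x_j),\qquad M(\nu)=\sup_{f\in\cP_0}\ell_\nu(f).
\]
A \emph{solver} for $\cP_0$ is a map that answers each query $\nu$ with the value $M(\nu)$, together with a maximizer if there is one.

\begin{definition}[Universal test]\label{def:universal}
A \emph{test with $B$ calls} is a measurable, possibly randomized procedure that sees the sample, sends at most $B$ queries to a solver, and then decides whether to reject. Each query may depend on the sample and on all earlier answers. The test is \emph{universal} if $P_f(\text{reject})\le\alpha$ for every null hypothesis $\cP_0$, every solver for $\cP_0$ and every $f\in\cP_0$. It has \emph{data-independent splits} if its queries are $B$ weightings of $X_1,\dots,X_n$ whose weights are jointly independent of the sample (points of weight zero being dropped).
\end{definition}

The SLRT is a universal test with data-independent splits. So are its cross-fit, subsampling and sequential versions \cite{wrb,sd}, when the null likelihood is maximized on each subsample. The weighted likelihood bound of Pull and Ramdas \cite[Proposition~4.1]{pr} uses a query with data-dependent weights. The definition also permits queries with simulated data, as in a parametric bootstrap, and it does not restrict any other computation.

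Our bounds on power start from the observation that a test cannot exclude a density which would not have changed any answer. Arguments of this type are standard in the complexity theory of optimization \cite{ny} and have been used for other black-box testing problems \cite{kb}. We say that a query $\nu$ \emph{exposes} a density $f$ if $\ell_\nu(f)\ge M(\nu)$ and $\ell_\nu(f)>-\infty$.

\begin{lemma}[Hidden densities]\label{lem:hidden}
Run a universal test with a solver for $\cP_0$ on a sample from an arbitrary density $f$. Then
\[
P_f(\text{reject})\le\alpha+P_f(\text{some query exposes } f).
\]
\end{lemma}

\begin{proof}
Define a second solver that answers a query exposing $f$ with $(\ell_\nu(f),f)$ and answers all other queries as before. This is a solver for $\cP_0\cup\{f\}$, so the test run with it rejects with $P_f$-probability at most $\alpha$. Run the test with both solvers on the same sample and with the same randomization. The two runs coincide unless the first contains a query that exposes $f$.
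\end{proof}

The proof uses much less than universality. The test may be designed with full knowledge of $\cP_0$, provided that it stays valid when a single density is added.

\section{Asymptotic theory for universal tests}\label{sec:theory}

In this section the observations are $X_i=(Y_i,Z_i)\in\R^p\times\R^k$, with $d=p+k$. We write $\varphi_{\mu,\eta}$ for the density of $\cN_d((\mu,\eta),\Id)$ and $P_{\mu,\eta}$ for the law of the corresponding sample. Power is measured when the solver is the one for
\[
\cG_0=\{r_\eta:\eta\in\R^k\},\qquad r_\eta=\varphi_{0,\eta}.
\]
The noncentrality parameter is $\delta=n\|\mu\|^2$. If a query $\nu$ has weighted mean $(y_\nu,z_\nu)$, then the maximizer in $\cG_0$ is $r_{z_\nu}$, and
\begin{equation}\label{eq:gap}
M(\nu)-\ell_\nu(r_\eta)=\tfrac12\|z_\nu-\eta\|^2 .
\end{equation}
We will use the Chernoff bounds of \cite[Lemma~1]{lm}. For $x>0$ and $\gamma\in(0,1)$,
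\begin{equation}\label{eq:chi}
P\big(\chi^2_d\ge d+2\sqrt{dx}+2x\big)\le e^{-x},\qquad
P\big(\chi^2_k\le(1-\gamma)k\big)\le e^{-\gamma^2k/4}.
\end{equation}
The first bound holds for every random variable whose moment generating function is at most $(1-2u)^{-d/2}$ for $u\in(0,1/2)$.

\subsection{Data-independent splits}

\begin{theorem}[Detection threshold under data splitting]\label{thm:split}
Let $\gamma\in(0,1)$ and $n\ge2$.
\begin{enumerate}
\item[(a)] If $\delta\le(1-\gamma)k$, then every universal test with $B$ calls and data-independent splits satisfies, for every $\eta$,
\[
P_{\mu,\eta}(\text{reject})\le\alpha+2Be^{-\gamma^2k/32}.
\]
\item[(b)] Let $x=\log(1/\alpha)$, and let $\bar X$ be the sample mean. The test that rejects if
\begin{equation}\label{eq:unsplit}
2\Big(\sum_{i=1}^n\log\varphi(X_i-\bar X)-\sup_{f\in\cP_0}\sum_{i=1}^n\log f(X_i)\Big)
\ge\frac{n}{n-1}\big(d+2\sqrt{dx}+2x\big)
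\end{equation}
is universal. If $k\to\infty$, $p=O(k)$ and $\delta\ge(1+\gamma)k$, its power tends to one.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Condition on the weights of one query and put $s^2=\sum_iw_i^2\ge1/n$. Then $(y_\nu,z_\nu)$ is normal with mean $(\mu,\eta)$ and covariance $s^2\Id$. By \eqref{eq:gap}, the query exposes $\varphi_{\mu,\eta}$ if and only if $2\mu^Ty_\nu-\|\mu\|^2\ge\|z_\nu-\eta\|^2$. With $t=\|\mu\|/s\le\sqrt\delta$, this event has probability
\[
P\big(t^2+2tN\ge\chi^2_k\big)
\le P\big(\chi_k^2\le(1-\gamma/2)k\big)+P\big(N\ge\gamma\sqrt k/4\big)\le2e^{-\gamma^2k/32}.
\]
The claim follows from a union bound and Lemma~\ref{lem:hidden}.

(b) We use the Gaussian form of the Brascamp--Lieb inequality \cite[Theorem~1]{cdp}. It states that if centered jointly normal vectors $\xi_1,\dots,\xi_n$ have a covariance matrix $T$ with $T\preceq c^{-1}\mathrm{diag}(T_{11},\dots,T_{nn})$, then $\E[\prod_iF(\xi_i)^c]\le\prod_i(\E[F(\xi_i)])^c$ for all measurable $F\ge0$.

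Let $f$ be any density on $\R^d$, and put $L=2\sum_i\log\{\varphi(X_i-\bar X)/f(X_i)\}$. For $0<\lambda<1-1/n$, define
\[
c=1-\lambda,\qquad t=1-\frac1{nc},\qquad A=ct\,\Id+\lambda\Big(\Id-\frac1n\mathbf 1\mathbf 1^T\Big)\in\R^{n\times n}.
\]
The matrix $A$ has the eigenvalue $ct$ once and the eigenvalue $1-1/n$ with multiplicity $n-1$. Hence $A^{-1}\preceq(ct)^{-1}\Id$, and the diagonal entries of $A^{-1}$ are $1/(nct)+1=1/t$. The inequality therefore applies with $T=A^{-1}\otimes\Id$. For $F(u)=f(u)e^{t\|u\|^2/2}$ we have $\E[F(\xi_i)]=(t/2\pi)^{d/2}$, and so
\[
\E_f\big[e^{\lambda L/2}\big]
=(2\pi)^{ncd/2}(\det A)^{-d/2}\,\E\Big[\prod_iF(\xi_i)^c\Big]
\le\Big(\frac{t^{nc}}{\det A}\Big)^{d/2}.
\]
Let $G(u)=(u-1)\log(1-1/u)-\log u$, so that $G'(u)=\log(1-1/u)\ge-1/(u-1)$. Then
\[
\log\frac{t^{nc}}{\det A}=G(nc)-G(n)\le\log\frac{n-1}{nc-1}=-\log\Big(1-\frac{\lambda n}{n-1}\Big).
\]
Thus $(n-1)L/n$ obeys the first bound in \eqref{eq:chi}. For $f\in\cP_0$ the left side of \eqref{eq:unsplit} is at most $L$, which proves universality.

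For $\cP_0=\cG_0$ the left side of \eqref{eq:unsplit} equals $n\|\bar Y\|^2$, with mean $p+\delta$ and variance $2p+4\delta$. The right side is $p+k+o(k)$, and Chebyshev's inequality completes the proof.
\end{proof}

\begin{remark}
By the moment formulas in \cite{sd}, the statistic \eqref{eq:slrt} with the maximum likelihood estimator and a fixed splitting ratio has mean $m_0\delta-k-dm_0/m_1$ and variance $O(d+\delta)$. As $k\to\infty$ with $p=O(k)$, its power passes from zero to one at $\delta=k/m_0+d/m_1$. The minimum of this threshold is $(\sqrt k+\sqrt d)^2$, which is asymptotically $4k$ for $p=o(k)$. Theorem~\ref{thm:split} shows that the constant can be reduced from four to one, and no further.
\end{remark}

\subsection{Adaptive queries}

A query with data-dependent weights can emphasize the observations that speak against the hypothesis, and so it can expose smaller departures. By \eqref{eq:gap}, however, it can only do so if $z_\nu$ is close to the unknown nuisance parameter. No function of the data can be relied upon to come closer than about $\sqrt{k/n}$.

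\begin{theorem}[Universal tests are robust]\label{thm:robust}
Let $\gamma\in(0,1)$ and $\varepsilon=(1-\gamma)k/\{2(n+1)\}$. Let $f$ be a density on $\R^p$ with $f\le e^\varepsilon\varphi$, and put $f_\eta(y,z)=f(y)\varphi(z-\eta)$. Then every universal test with $B$ calls, run with the solver for $\cG_0$, satisfies
\[
\int P_{f_\eta}(\text{reject})\,\varphi(\eta)\,d\eta\le\alpha+Be^{-\gamma^2k/4}.
\]
\end{theorem}

\begin{proof}
Since $f_\eta\le e^\varepsilon r_\eta$, every query has $\ell_\nu(f_\eta)\le\ell_\nu(r_\eta)+\varepsilon$. By \eqref{eq:gap}, a query that exposes $f_\eta$ satisfies $\|z_\nu-\eta\|^2\le2\varepsilon$.

Draw $\eta$ from $\cN_k(0,\Id)$ and then the sample from $f_\eta$. The solver does not depend on $\eta$, so all queries are functions of the sample and the randomization. Given these, $\eta$ is normal with covariance $\Id/(n+1)$. Among balls of equal radius, the one centered at the mean has the largest normal probability. Each query therefore exposes $f_\eta$ with conditional probability at most
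\[
P\big(\chi^2_k\le2(n+1)\varepsilon\big)\le e^{-\gamma^2k/4}.
\]
Now apply Lemma~\ref{lem:hidden} for each $\eta$ and integrate.
\end{proof}

\begin{remark}
A density $f\le e^\varepsilon\varphi$ arises by keeping a standard normal draw $y$ with probability $e^{-\varepsilon}f(y)/\varphi(y)$. This deletes a fraction $1-e^{-\varepsilon}$ of the draws. For $k=o(n)$ and small $\gamma$, a universal test must thus keep its level, on average over $\eta$, when about $k/2$ observations are deleted in a way that depends on their values. This is a form of subtractive contamination; see, e.g., \cite{vpj}.
\end{remark}

The hidden densities in Theorem~\ref{thm:robust} are isolated and not normal. The next result shows that, for queries on the observed data, nearly the same obstruction arises from smooth and almost flat hypotheses inside the normal model.

\begin{proposition}[Smooth hypotheses]\label{prop:smooth}
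Let $p=1$, $k\le n$, $k/\sqrt{n\log n}\to\infty$ and $\log B=o(k)$, and fix $c,h>0$. Consider tests with $B$ calls whose queries are arbitrary weightings of the sample. Suppose they have level $\alpha$ for every hypothesis $\{\varphi_{G(\zeta),\zeta}:\zeta\in\R^k\}$ given by a smooth function $G$ with $|G|$, $\|\nabla G\|$, $\|\nabla^2G\|\le c$. Then, with the solver for $\cG_0$,
\[
\inf_\eta P_{h/\sqrt n,\,\eta}(\text{reject})\le\alpha+o(1).
\]
\end{proposition}

\begin{proof}
Put $\mu=h/\sqrt n$ and $\rho=\sqrt{k/n}/4$. Take a smooth function $\omega:\R\to[0,1]$ with $\omega(0)=1$ that vanishes on $[1,\infty)$, and let $G_\eta(\zeta)=\mu\,\omega(\|\zeta-\eta\|^2/\rho^2)$. This function and its first two derivatives are $O(\mu/\rho^2)=o(1)$, and its graph contains $(\mu,\eta)$.

With probability tending to one, $\max_i|Y_i|\le2\sqrt{\log n}$. For large $n$, every query then has $2|y_\nu|\mu<\rho^2$. Suppose in addition that $\|z_\nu-\eta\|>2\rho$. The point $(0,z_\nu)$ lies on the graph at squared distance $y_\nu^2$ from $(y_\nu,z_\nu)$. Every point of the graph with $\|\zeta-\eta\|<\rho$ is at squared distance at least $\rho^2+y_\nu^2-2|y_\nu|\mu>y_\nu^2$. Hence the solvers for the graph and for $\cG_0$ give the same answer.

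As in the proof of Theorem~\ref{thm:robust}, some query has $\|z_\nu-\eta\|\le2\rho$ with average probability at most $B\,P(\chi^2_k\le k/2)\to0$. Coupling the two runs as in Lemma~\ref{lem:hidden} gives the claim.
\end{proof}

\subsection{A test with two calls}

We now show that nothing beyond this robustness is needed when $p=1$ and $k=O(\sqrt n)$. Fix a measurable function $g:\R\to[c,C]$ with $0<c<C<\infty$, and put $\bar g=\E[g(N)]$ and $\sigma_g^2=\mathrm{Var}[g(N)]$. We assume $\sigma_g>0$. Deleting a fraction $k/(2n)$ of the population can raise the mean of $g(Y)$ to at most about $\bar g\{1+k/(2n)\}$. Our test rejects when the sample mean significantly exceeds this value. It uses two calls to make sure that no member of $\cP_0$ can explain the excess.

With $g_i=g(Y_i)$, define
\[
W=\frac1n\sum_ig_i(Z_i-\bar Z),\qquad
\widehat\Sigma=\frac1n\sum_ig_i(Z_i-\bar Z)(Z_i-\bar Z)^T,\qquad v=\widehat\Sigma^{-1}W,
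\]
and $w_i=g_i\{1-v^T(Z_i-\bar Z)\}$. These are calibration weights in the sense of survey sampling \cite{ds}. They satisfy
\begin{equation}\label{eq:calib}
\sum_iw_i(Z_i-\bar Z)=0,\qquad\sum_iw_i=\sum_ig_i-nv^TW\le\sum_ig_i .
\end{equation}
Put $\widehat r=r_{\bar Z}$ and $R=2\sqrt k+n^{1/4}$, and fix $t\in\R$. The test rejects if and only if all of the following conditions hold:
\begin{itemize}
\item[(T1)] $\max_i\|Z_i-\bar Z\|\le R$, \ $n\|W\|^2\le k\sigma_g^2+n^{1/3}$, \ $\widehat\Sigma\succeq(\bar g/2)\Id$, \ and $\min_iw_i>0$;
\item[(T2)] $\sup_{f\in\cP_0}\sum_i\log f(X_i)\le\sum_i\log\widehat r(X_i)$;
\item[(T3)] $\sup_{f\in\cP_0}\sum_iw_i\log f(X_i)\le\sum_iw_i\log\widehat r(X_i)$;
\item[(T4)] $\sum_ig_i\ge(n+k/2)\,\bar g+t\sigma_g\sqrt n$.
\end{itemize}
Only (T2) and (T3) involve the hypothesis, and each requires one call.

\begin{proposition}[Size and power of the test with two calls]\label{prop:two}
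Let $p=1$, $k\ge1$ and $k/\sqrt n\to\kappa\in[0,\infty)$.
\begin{enumerate}
\item[(a)] With the supremum taken over all null hypotheses on $\R^{1+k}$,
\[
\limsup_{n\to\infty}\ \sup_{\cP_0}\ \sup_{f\in\cP_0}P_f(\text{reject})\le1-\Phi(t).
\]
In particular, if $t>z_\alpha$, the test is universal for all sufficiently large $n$.
\item[(b)] For $\cP_0=\cG_0$ and $\mu=h/\sqrt n$, the power does not depend on $\eta$ and converges to
\[
\Phi\Big(\frac{h\,\E[Ng(N)]-\kappa\bar g/2}{\sigma_g}-t\Big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $f=f_n$ be any sequence of densities. Let $A_n$ be the event that (T1)--(T4) hold for the hypothesis $\{f\}$. Rejection of any hypothesis containing $f$ implies $A_n$. It therefore suffices to show that $\lim P_f(A_n)\le1-\Phi(t)$ along any subsequence on which this limit exists and is positive.

\emph{Step 1: $f$ is close to $\cG_0$.} Let $\rho(\eta)=\int\sqrt{fr_\eta}$, and let $f_Z$ be the marginal density of $Z_1$. The Cauchy--Schwarz inequality in $y$ gives $\rho\le\sqrt{f_Z}*\sqrt\varphi$. By Young's convolution inequality, $\int\rho(\eta)^2d\eta\le(\int\sqrt\varphi)^2=(8\pi)^{k/2}$. On $A_n$, condition (T2) yields
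\[
\int\prod_i\sqrt{\frac{r_\eta(X_i)}{f(X_i)}}\,d\eta
=\Big(\frac{4\pi}n\Big)^{k/2}\prod_i\sqrt{\frac{\widehat r(X_i)}{f(X_i)}}\ge\Big(\frac{4\pi}n\Big)^{k/2}.
\]
The left side has expectation $\int\rho(\eta)^nd\eta$. By Markov's inequality,
\[
P_f(A_n)\le(2n)^{k/2}\big(\sup_\eta\rho(\eta)\big)^{n-2}.
\]
Hence there is a nonrandom $\eta^\circ$ with $H^2(f,r_{\eta^\circ})=O(k\log n/n)=\tO(n^{-1/2})$.

\emph{Step 2: Truncation.} By Step 1, $\|Z_1-\eta^\circ\|\le R$ with probability tending to one. In that case (T1) puts all $Z_i$ in the ball of radius $3R$ around $\eta^\circ$. If $\pi_n$ is the probability of this ball, then $\pi_n^n\ge P_f(A_n)-o(1)$, so $1-\pi_n=O(1/n)$.

From now on, let $f$ denote the conditional density given that $Z$ lies in the ball, and keep the event $A_n$ unchanged. The replacement lowers the probability of $A_n$ by at most $o(1)$ and preserves the Hellinger bound. It increases $\log f$ by $O(1/n)$ on the ball. By (T3) and \eqref{eq:calib},
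\begin{equation}\label{eq:T3}
\sum_iw_i\log\frac{\widehat r(X_i)}{f(X_i)}\ge-O(1)\quad\text{on }A_n .
\end{equation}

\emph{Step 3: Centering.} Let $e$ be a unit vector. From $f\le2r_{\eta^\circ}+2(\sqrt f-\sqrt{r_{\eta^\circ}})^2$ and $R^2=O(\sqrt n)$ we obtain
\[
\E_f\big[\{e^T(Z_1-\eta^\circ)\}^2\big]\le2+18R^2H^2(f,r_{\eta^\circ})=\tO(1).
\]
Put $g_f=\E_f[g_1]$, which tends to $\bar g$, and $\eta=\E_f[g_1Z_1]/g_f$. By the Cauchy--Schwarz inequality,
\[
g_f\,e^T(\eta-\eta^\circ)=\int g(y)\,e^T(z-\eta^\circ)\,(f-r_{\eta^\circ})=\tO(n^{-1/4}),
\]
uniformly in $e$. With $r=r_\eta$ and $\xi_i=Z_i-\eta$, we conclude that
\begin{equation}\label{eq:facts}
H^2(f,r)=\tO(n^{-1/2}),\quad\|\xi_i\|=O(n^{1/4}),\quad\big\|\E_f[\xi_1\xi_1^T]\big\|=\tO(1),\quad\E_f[g_1\xi_1]=0.
\end{equation}

\emph{Step 4: The distance from $\bar Z$ to $\eta$.} For a uniformly bounded sequence of functions $b$ on $\R$, let
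\[
S_b=n^{-1/2}\sum_i\big\{b(Y_i)\xi_i-\E_f[b(Y_1)\xi_1]\big\}.
\]
By \eqref{eq:facts}, $\|\E_f[b(Y_1)\xi_1]\|=\tO(1)$. The fourth moment of $\|\xi_1\|$ is $O(n)$ under both $f$ and $r$. By the Cauchy--Schwarz inequality, the expectations of $b(Y_1)^2\|\xi_1\|^2$ under $f$ and $r$ thus differ by $O(\sqrt n)H(f,r)=o(\sqrt n)$. It follows that $\E_f\|S_b\|^2=k\,\E[b(N)^2]+o(\sqrt n)$. If $\Sigma_b$ is the covariance matrix of $S_b$, then $\|\Sigma_b\|=\tO(1)$, and
\[
\mathrm{Var}_f\big[\|S_b\|^2\big]\le2\,\mathrm{tr}[\Sigma_b^2]+O\big(\E_f\|\xi_1\|^4/n\big)=\tO(\sqrt n).
\]
Therefore
\begin{equation}\label{eq:Sb}
\|S_b\|^2=k\,\E[b(N)^2]+o_P(\sqrt n).
\end{equation}

Let $u=\sqrt n\,\E_f[\xi_1]$ and take $b=g-g_f$, for which $\E[b(N)^2]\ge\sigma_g^2$. Since $\E_f[g_1\xi_1]=0$,
\[
\sqrt n\,W=S_b-g_fu-\Big(n^{-1/2}\sum_ib(Y_i)\Big)\bar\xi=S_b-g_fu+\tO_P(1).
\]
Combining the bound on $n\|W\|^2$ in (T1) with \eqref{eq:Sb} gives
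\[
g_f^2\|u\|^2-2g_fu^TS_b\le o_P(\sqrt n)\quad\text{on }A_n .
\]
The vector $u$ is nonrandom, so $u^TS_b=\|u\|\,\tO_P(1)$. As the probability of $A_n$ is bounded away from zero, we obtain $\|u\|^2=o(\sqrt n)$. Applying \eqref{eq:Sb} with $b=1$ now yields
\begin{equation}\label{eq:dist}
n\|\bar Z-\eta\|^2=\|S_1+u\|^2=k+o_P(\sqrt n).
\end{equation}

\emph{Step 5: Removing the calibration.} Let $\psi(s)=s-1$ for $s\le1$ and $\psi(s)=\log s$ for $s>1$. Put $\psi_i=\psi(r(X_i)/f(X_i))$ and $\Delta=r-f-f\psi(r/f)$, with $\Delta=r$ where $f=0$. Elementary inequalities for the logarithm give
\[
\log s\le\psi(s),\qquad|\psi(s)|\le2|\sqrt s-1|,\qquad0\le\Delta\le\min\big\{r,\,2(\sqrt r-\sqrt f)^2\big\}.
\]
Hence $\E_f[\psi_1^2]$ and $\int\Delta$ are both $\tO(n^{-1/2})$. The first identity in \eqref{eq:calib} shows that
\[
\sum_iw_i\log\frac{r(X_i)}{\widehat r(X_i)}=-\frac12\|\bar Z-\eta\|^2\sum_iw_i .
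\]
We add this to \eqref{eq:T3} and use \eqref{eq:dist} together with $\sum_iw_i\le n\{\bar g+o_P(1)\}$. Since the weights are positive,
\begin{equation}\label{eq:wpsi}
\sum_iw_i\psi_i\ge-\bar gk/2-o_P(\sqrt n)\quad\text{on }A_n .
\end{equation}
By the definition of the weights,
\[
\sum_iw_i\psi_i=(1+v^T\bar\xi)\sum_ig_i\psi_i-v^T\sum_ig_i\psi_i\xi_i .
\]
On $A_n$ we have $\|v\|\le2\|W\|/\bar g=O(n^{-1/4})$, and so $v^T\bar\xi=o_P(1)$ by \eqref{eq:dist}. The vector $\sum_ig_i\psi_i\xi_i$ deviates from its mean by $\tO_P(\sqrt n)$, because $\E_f[\psi_1^2\|\xi_1\|^2]=\tO(1)$. To bound its mean, note that $g(y)(z-\eta)$ integrates to zero against both $r$ and $f$. For a unit vector $e$, H\"older's inequality and $\Delta\le r$ give
\[
\big|\E_f[g_1\psi_1e^T\xi_1]\big|=\Big|\int g(y)\,e^T(z-\eta)\,\Delta\Big|
\le3^{1/4}C\Big(\int\Delta\Big)^{3/4}=\tO(n^{-3/8}).
\]
Thus $v^T\sum_ig_i\psi_i\xi_i=\tO_P(n^{3/8})$ on $A_n$, and \eqref{eq:wpsi} remains true with $g_i$ in place of $w_i$.

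\emph{Step 6: Conclusion.} Adding (T4) to the last inequality, we find that
\[
\sum_ig_i(1+\psi_i)\ge n\bar g+t\sigma_g\sqrt n-o_P(\sqrt n)\quad\text{on }A_n .
\]
The summands have expectation $\int g\,(r-\Delta)\le\bar g$, and $\mathrm{Var}_f[g_1\psi_1]\to0$. Hence
\[
n^{-1/2}\sum_i(g_i-g_f)\ge t\sigma_g-o_P(1)\quad\text{on }A_n .
\]
The $g_i$ are bounded and their variance tends to $\sigma_g^2$. The central limit theorem proves (a).

\medskip
(b) The conditions (T1) and (T4) depend only on the $Y_i$ and $Z_i-\bar Z$, whose joint law is free of $\eta$. If (T1) holds, then \eqref{eq:gap} and \eqref{eq:calib} show that (T2) and (T3) hold with equality. Moreover, $n^{-1/2}\sum_i(g_i-\bar g)$ is asymptotically normal with mean $h\E[Ng(N)]$ and variance $\sigma_g^2$. It remains to show that (T1) has probability tending to one.

The first condition in (T1) follows from \eqref{eq:chi} and a union bound. Given the $Y_i$, the variable $n\|W\|^2$ is distributed as $\widehat\sigma^2\chi^2_k$, where $\widehat\sigma^2=\sigma_g^2+O_P(n^{-1/2})$ is the empirical variance of the $g_i$. Hence $n\|W\|^2=k\sigma_g^2+O_P(n^{1/4})$, which gives the second condition.

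The empirical second moment matrix of $n$ i.i.d.\ uniformly sub-Gaussian vectors in $\R^k$, $k\le n$, is within $O_P(\sqrt{k/n})$ of its mean in operator norm \cite[Theorem~4.7.1]{vershynin}. We apply this to the vectors $\sqrt{g_i}(Z_i-\eta)$. Centering at $\bar Z$ instead of $\eta$ changes the matrix by $O_P(k/n)$. Thus $\|\widehat\Sigma-\bar g\,\Id\|=O_P(n^{-1/4})$, which gives the third condition.

It also follows that $\|v-W/\bar g\|\,R=o_P(1)$. For the last condition it is therefore enough to show that $\max_i|W^T(Z_i-\bar Z)|=o_P(1)$. Given the $Y_i$, each of these inner products is a sum of $k$ independent products of two jointly normal variables. The two factors are centered, with variances $O(1/n)$ and $O(1)$ and covariance $O(1/n)$. The sum has mean $O(k/n)$ and sixth central moment $O(k^3/n^3)=O(n^{-3/2})$. Markov's inequality and a union bound over $i$ complete the proof.
\end{proof}

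\subsection{Power envelope}

For a budget of $B$ calls, define the power envelope
\[
\beta_n(\mu)=\sup\ \inf_{\eta\in\R^k}P_{\mu,\eta}(\text{reject}),
\]
where the supremum is over all universal tests with $B$ calls, run with the solver for $\cG_0$. Let
\[
\Psi(a)=\E[(a-N)_+],\qquad\sigma^2(a)=\mathrm{Var}[(N-a)_+].
\]
The function $\Psi$ increases continuously from $\Psi(-\infty)=0$ to $\Psi(\infty)=\infty$. The function $\sigma$ is continuous with values in $(0,1)$, and its limits are $\sigma(-\infty)=1$ and $\sigma(\infty)=0$.

\begin{theorem}[Power envelope of universal tests]\label{thm:envelope}
Let $p=1$ and $h>0$. Suppose that $k\to\infty$, $k/\sqrt n\to\kappa\in[0,\infty]$, $B\ge2$ and $\log B=o(k)$. Then
\[
\beta_n(h/\sqrt n)\longrightarrow\Phi\big(h\sigma(a)-z_\alpha\big),
\]
where $a\in[-\infty,\infty]$ solves $h\Psi(a)=\kappa/2$. In particular, the limit is the power $\Phi(h-z_\alpha)$ of the $z$-test if and only if $\kappa=0$, and it is $\alpha$ if and only if $\kappa=\infty$.
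\end{theorem}

\begin{proof}
\emph{Upper bound.} For $\kappa=0$ this is the Neyman--Pearson lemma. For $\kappa>0$ we censor the likelihood ratio, as in the robust testing theory of Huber \cite{huber} and Rieder \cite{rieder}. For $\mu\ge0$ and $a'\in\R$, define the density
\begin{equation}\label{eq:lf}
f(y)=\frac{\varphi(y)\,e^{\mu\min(y,a')}}{\E[e^{\mu\min(N,a')}]}\le e^{\mu\Psi(a')}\varphi(y).
\end{equation}
The bound follows from Jensen's inequality, since $a'-\E[\min(N,a')]=\Psi(a')$.

Take $\mu=h/\sqrt n$ and a real $a'<a$. Then $\mu\Psi(a')\le(1-\gamma)k/\{2(n+1)\}$ for some $\gamma>0$ and all large $n$. Given a universal test, let $T(y_1,\dots,y_n)$ be its rejection probability averaged over $\eta\sim\cN_k(0,\Id)$, the $Z_i$ and the randomization. Then $T$ is a randomized test based on the $Y_i$ alone. By Theorem~\ref{thm:robust}, its size under $f$ is at most $\alpha+o(1)$. Its power under $\cN(\mu,1)$ is at least $\inf_\eta P_{\mu,\eta}(\text{reject})$.

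The two laws are exponential tilts of $\varphi$ with scores $\min(y,a')$ and $y$, which differ by $(y-a')_+$. Their log-likelihood ratio in the sample is therefore asymptotically normal under $f$, with mean $-h^2\sigma^2(a')/2$ and variance $h^2\sigma^2(a')$. By the Neyman--Pearson lemma and Le Cam's third lemma, the power of $T$ is at most $\Phi(h\sigma(a')-z_\alpha)+o(1)$. Now let $a'\uparrow a$.

\emph{Lower bound.} For $\kappa=\infty$, reject at random with probability $\alpha$. For $\kappa<\infty$, fix a real $a'$ and apply Proposition~\ref{prop:two} with $g(y)=\min\{(y-a')_++c,\,C\}$ and $t>z_\alpha$. Letting $c\downarrow0$, $C\uparrow\infty$ and $t\downarrow z_\alpha$, and writing $G=(N-a')_+$, we obtain
\[
\liminf_{n\to\infty}\beta_n(h/\sqrt n)\ge\Phi\Big(\frac{h\,\E[NG]-\kappa\,\E[G]/2}{\sigma(a')}-z_\alpha\Big).
\]
If $\kappa=0$, the fraction tends to $h$ as $a'\to-\infty$. If $\kappa>0$, choose $a'=a$. From $G=N-a+(a-N)_+$ and $G\,(a-N)_+=0$ we get
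\[
\sigma^2(a)=\E[NG]-\E[G]\,\Psi(a).
\]
Since $h\Psi(a)=\kappa/2$, the fraction equals $h\sigma(a)$.
\end{proof}

\begin{remark}
The case $a=0$ corresponds to $\kappa=h\sqrt{2/\pi}$ and has $\sigma^2(0)=1/2-1/(2\pi)\approx0.34$. For $\alpha=0.05$ and $h=2.5$, the $z$-test has power $0.80$. With $k\approx2\sqrt n$ nuisance parameters, the best limiting power of a universal test is $0.43$.
\end{remark}

\subsection{Detection rate in higher dimensions}

When $k/\sqrt n\to\infty$, the remaining question is how large $\delta$ must be. Up to a logarithm, the answer is $k^2/n$. This rate is reached by a reweighted SLRT that is valid at every sample size.

Compute two positive densities $r$ and $q$ from $D_1$, where $r$ is intended as a fit of the null hypothesis. For $\tau\in(0,1]$, let $q_\tau=(1-\tau)r+\tau q$ and $w_i=\tau q(X_i)/q_\tau(X_i)$, and define
\begin{equation}\label{eq:rw}
\Lambda_n(\tau)=2\Big(\sum_{i\in D_0}\log\frac{q_\tau(X_i)}{r(X_i)}
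-\sup_{f\in\cP_0}\sum_{i\in D_0}w_i\log\frac{f(X_i)}{r(X_i)}\Big).
\end{equation}
For $\tau=1$ this is \eqref{eq:slrt}. The two ingredients of the validity proof below, mixing the likelihood ratio with one and bounding the result through a weighted likelihood, both appear in \cite{pr}. What matters here is that a small $\tau$ reduces the cost of the nuisance parameters from order $k$ to order $\tau k$.

\begin{theorem}[Detection rate of universal tests]\label{thm:rate}
Let $p$ be fixed.
\begin{enumerate}
\item[(a)] Let $k\le n$, $k/\sqrt n\to\infty$, $\log B=o(k)$ and $\gamma\in(0,1)$. Then $\beta_n(\mu)\to\alpha$ whenever
\[
\delta\le(1-\gamma)\frac{k^2}{8n\log(k^2/n)} .
\]
\item[(b)] The test that rejects if $\Lambda_n(\tau)>-2\log\alpha$ is universal. For even $n$, $m_0=1/2$ and $\tau=n^{-1/2}$, there are choices of $r$ and $q$, not depending on $(\mu,\eta)$, for which its power tends to one whenever $\|\mu\|\le1$ and $\delta/(1+k^2/n)\to\infty$.
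\end{enumerate}
\end{theorem}

\begin{proof}
(a) After a rotation, only the first coordinate of $\mu$ is nonzero, and it is nonnegative. We denote it again by $\mu$ and keep the other coordinates of $Y$ standard normal. Let $L=k^2/n$, and use \eqref{eq:lf} with $a'=\sqrt{2\log L}+\mu$. Since $\mu\to0$ and $\Psi(a')\le a'+1$,
\[
\mu\Psi(a')\le(1+o(1))\sqrt{1-\gamma}\;\frac{k}{2n}.
\]
By Theorem~\ref{thm:robust}, the averaged test $T$ from the previous proof has size at most $\alpha+o(1)$ under $f$. With $G=(N+\mu-a')_+$,
\[
\KL\big(\cN(\mu,1)\,\|\,f\big)=\mu\E[G]+\log\E[e^{-\mu G}]
\le\frac{\mu^2}2\E[G^2]\le\frac{\mu^2}4e^{-(a'-\mu)^2/2}=\frac{\mu^2}{4L}.
\]
The divergence between the laws of the two samples is thus at most $\delta/(4L)\to0$. By Pinsker's inequality, the power of $T$ is at most $\alpha+o(1)$.

(b) By the weighted inequality of arithmetic and geometric means, at the point $X_i$,
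\[
1-\tau+\tau\frac qf=\frac{q_\tau}r\Big(1-w_i+w_i\frac rf\Big)\ge\frac{q_\tau}r\Big(\frac rf\Big)^{w_i}.
\]
For $f\in\cP_0$, the variable $e^{\Lambda_n(\tau)/2}$ is therefore at most $\prod_{i\in D_0}\{1-\tau+\tau q(X_i)/f(X_i)\}$. This product has expectation at most one, and Markov's inequality gives universality.

Let $(\bar Y^{(1)},\bar Z^{(1)})$ be the mean of $D_1$, and put
\[
e=\bar Y^{(1)}/\|\bar Y^{(1)}\|,\qquad s(y)=\tfrac12\,\mathrm{sign}(e^Ty),\qquad r=r_{\bar Z^{(1)}},\qquad q=(1+s)\,r .
\]
Then $q_\tau/r=1+\tau s$ and $0<w_i\le3\tau$. The first sum in \eqref{eq:rw} equals
\[
\tau\sum_{i\in D_0}s(Y_i)+O(1)=\frac{\sqrt n}2\Big(\Phi(e^T\mu)-\frac12\Big)+O_P(1).
\]
As $\delta\to\infty$, we have $e^T\mu/\|\mu\|\to1$ in probability. Since $\|\mu\|\le1$, the sum exceeds a constant multiple of $\sqrt\delta$ with probability tending to one.

The weights depend only on the $Y_i$. By \eqref{eq:gap}, the supremum in \eqref{eq:rw} is nonnegative, and its conditional expectation given all $Y_i$ is
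\[
\frac k2\Big(\frac{\sum_iw_i^2}{\sum_iw_i}+\frac2n\sum_iw_i\Big)\le3\tau k=o(\sqrt\delta).
\]
Hence $\Lambda_n(\tau)\to\infty$ in probability.
\end{proof}

\section{Extension to general null hypotheses}\label{sec:general}

The proof of Theorem~\ref{thm:robust} uses that, for any query, the null densities of nearly maximal likelihood lie in a small ball. This is not special to the normal model. It holds whenever the hypothesis contains the normalized geometric means of the densities in question, and it leads to a finite-sample bound without smoothness assumptions.

\begin{theorem}[Power bound for general hypotheses]\label{thm:general}
Let $\varepsilon>0$ and $r_1,\dots,r_J\in\cP_0$. Suppose that for all $j\ne l$,
\[
0<\rho_{jl}:=\int\sqrt{r_jr_l}<e^{-\varepsilon}\qquad\text{and}\qquad\sqrt{r_jr_l}/\rho_{jl}\in\cP_0 .
\]
Let $f_1,\dots,f_J$ be densities with $f_j\le e^\varepsilon r_j$, and let $q$ be any density. Then every universal test with $B<J$ calls, run with a solver for $\cP_0$, satisfies
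\[
\frac1J\sum_{j=1}^JP_{f_j}(\text{reject})\le\alpha+\frac{n\max_j\KL(f_j\|q)+\log2}{\log(J/B)} .
\]
\end{theorem}

\begin{proof}
If a query $\nu$ exposes $f_j$, then $\ell_\nu(r_j)$ and $M(\nu)$ are finite and $\ell_\nu(r_j)\ge M(\nu)-\varepsilon$. If it also exposed $f_l$ with $l\ne j$, we would have
\[
\ell_\nu\big(\sqrt{r_jr_l}/\rho_{jl}\big)\ge M(\nu)-\varepsilon-\log\rho_{jl}>M(\nu),
\]
which is impossible. A run of the test therefore exposes at most $B$ of the densities $f_j$.

Draw an index $j$ uniformly at random, and let $E$ be the event that the run exposes $f_j$. Let $P$ be the joint law when the sample comes from $f_j$. Let $Q$ be the joint law when it comes from $q$, independently of $j$. Then $Q(E)\le B/J$. As in the proof of Fano's inequality, the data processing inequality gives
\[
P(E)\log(J/B)-\log2\le\KL(P\|Q)\le n\max_j\KL(f_j\|q).
\]
The claim follows from Lemma~\ref{lem:hidden}.
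\end{proof}

\begin{corollary}[Hypotheses containing an exponential family]\label{cor:exp}
Let $k\to\infty$, $k\le n$ and $\log B=o(k)$. Suppose that $\cP_0$ contains the members $r_\eta$, $\|\eta\|\le\sqrt{k/n}$, of a $k$-dimensional exponential family with natural parameter $\eta$. Suppose that on this ball the eigenvalues of the Fisher information lie in a fixed interval $[c_1,c_2]\subset(0,\infty)$. For every $\gamma>0$ there is a $c>0$ such that, for all large $n$, all universal tests with $B$ calls and all densities $f_\eta$ with $e^{-ck/n}r_\eta\le f_\eta\le e^{ck/n}r_\eta$,
\[
\inf_\eta P_{f_\eta}(\text{reject})\le\alpha+\gamma .
\]
\end{corollary}

\begin{proof}
Let $s^2=tk/n$ with $t\in(0,1]$. The ball of radius $s$ contains $J=2^k$ points at mutual distance at least $s/2$. The normalized geometric mean of $r_\eta$ and $r_{\eta'}$ is $r_{(\eta+\eta')/2}$. Strong convexity of the cumulant function gives, for any two of the $J$ points,
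\[
-\log\int\sqrt{r_\eta r_{\eta'}}\ge c_1\|\eta-\eta'\|^2/8\ge c_1s^2/32 .
\]
Theorem~\ref{thm:general} thus applies with $\varepsilon=c_1s^2/64$, that is, with $c=c_1t/64$.

Take $q=r_0$ and put $U=r_0/r_\eta$. Writing $-\log U=(U-1-\log U)+(1-U)$, where the first term is nonnegative, we obtain
\[
\KL(f_\eta\|r_0)\le\varepsilon+e^\varepsilon\KL(r_\eta\|r_0)+(1-e^{-\varepsilon})\le2\varepsilon+e^\varepsilon c_2s^2/2\le Ctk/n,
\]
with $C$ depending only on $c_1$ and $c_2$. The bound in Theorem~\ref{thm:general} is at most $\alpha+Ct/\log2+o(1)$, and it remains to choose $t$ small.
\end{proof}

The hypothesis in Corollary~\ref{cor:exp} may be singular. For instance, a factor analysis model with $k\le n/4$ observed variables satisfies the assumption, because it contains all normal distributions with mean zero and diagonal covariance matrix.

Our last result concerns a prominent nonparametric application of universal inference. Dunn, Gangrade, Wasserman and Ramdas \cite{dgwr} found in simulations that the SLRT for log-concavity loses power quickly as the dimension grows, even with the true density in the numerator. They turned to one-dimensional projections, which exploit special structure of the hypothesis. We show that in dimension four and higher, there are easily detected violations that no universal test based on the multivariate log-concave maximum likelihood estimator can find.

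\begin{corollary}[Log-concavity]\label{cor:lc}
Let $\cP_0$ be the set of log-concave densities on $\R^m$, with $m\ge4$ fixed. Let $\gamma>0$, and let $B$ grow at most polynomially in $n$. There are finite sets $\mathcal F_n$ of densities such that
\begin{enumerate}
\item[(a)] for all large $n$, every universal test with $B$ calls has power at most $\alpha+\gamma$ against some member of $\mathcal F_n$;
\item[(b)] a level $\alpha$ test of $\cP_0$ that compares the numbers of observations in three fixed balls has power tending to one, uniformly over $\mathcal F_n$.
\end{enumerate}
\end{corollary}

\begin{proof}
We remove caps from a ball, as in the lower bounds for log-concave density estimation \cite{ks}. For small $t$, the unit ball contains $K\asymp t^{-(m-1)}$ disjoint caps of angular radius $t$. Each has a fraction $V\asymp t^{m+1}$ of the total volume. Choose $t$ so that $nV=c$, a small constant. Then $K\asymp n^{(m-1)/(m+1)}$ and $KV\asymp n^{-2/(m+1)}$.

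By the Varshamov--Gilbert bound \cite[Lemma~2.9]{tsybakov}, there are $J\ge2^{K/8}$ sets of caps, any two of which differ in at least $K/8$ caps. Let $C_j$ be the ball with the $j$th set of caps removed, and let $r_j$ be the uniform density on $C_j$. The normalized geometric mean of $r_j$ and $r_l$ is uniform on the convex set $C_j\cap C_l$, so it lies in $\cP_0$. One of the two sets contains at least $K/16$ caps that the other lacks. Hence
\[
\rho_{jl}=\frac{\mathrm{vol}(C_j\cap C_l)}{\sqrt{\mathrm{vol}(C_j)\,\mathrm{vol}(C_l)}}\le(1-KV/16)^{1/2}\le e^{-KV/32}.
\]
Put $\varepsilon=KV/64$ and $A_0=\{x:\|x\|\le1/4\}$. Let $\mathcal F_n$ consist of the densities $f_j\propto r_j\exp(-\varepsilon1_{A_0})$, which satisfy $f_j\le e^\varepsilon r_j$. If $q$ is uniform on the unit ball, then $\KL(f_j\|q)\le\varepsilon-\log(1-KV)\le2KV$ for large $n$. The bound in Theorem~\ref{thm:general} is at most $\alpha+16c/\log2+o(1)$, which proves (a) for small $c$.

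For (b), let $A_\pm=A_0\pm(1/2,0,\dots,0)$. Since $A_0=(A_++A_-)/2$, Pr\'ekopa's theorem \cite{prekopa} gives
\[
P(A_0)\ge\sqrt{P(A_+)P(A_-)}\ge\min\{P(A_+),P(A_-)\}
\]
for every distribution $P$ with a log-concave density. Reject if the relative frequencies of $A_+$ and $A_-$ both exceed that of $A_0$ by $\sqrt{2\log(1/\alpha)/n}$. By Hoeffding's inequality, this test has level $\alpha$. Under each $f_j$, both differences of probabilities are of order $\varepsilon$. As $\sqrt n\,\varepsilon\to\infty$ for $m\ge4$, the power tends to one uniformly in $j$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The dependence of the SLRT on the dimension of the null hypothesis has three sources, which can be separated in the normal location model with one tested mean and $e^{o(k)}$ calls. The form of the statistic and its critical value cost a factor of four. Choosing the subsamples independently of the data forces a noncentrality parameter of $k$. Universality itself costs nothing for $k=o(\sqrt n)$, has the exact price \eqref{eq:intro} when $k$ is of order $\sqrt n$, and requires a noncentrality parameter of order $k^2/n$, up to a logarithm, for $\sqrt n\ll k\ll n$. With many nuisance parameters, much more can therefore be gained from reweighting the likelihood than from tuning the split.

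The impossibility results apply to tests that access the hypothesis through likelihood maximization with nonnegative weights. They do not restrict tests that use its structure or optimize other objectives over it. The test of Proposition~\ref{prop:two} serves to show that the envelope is exact. It is tailored to the normal model, and we have not made explicit the sample size from which it is valid. The logarithmic gap in Theorem~\ref{thm:rate} remains open, as does the exact envelope in general regular models.

\end{document}
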